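\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CAT}{\mathrm{CAT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Concentration and Convergence Rates of Fr\'echet Regression\\ via a One-Step Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kimura and Bondell state an exponential concentration bound for the sample Fr\'echet mean in a bounded $\CAT(K)$ space, and the Euclidean convergence rate for kernel Fr\'echet regression.
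This note derives both from one elementary recursion: the observations are inserted one at a time, and completing a square bounds the change in the minimum value of the Fr\'echet functional.
The argument needs no covering numbers, tangent cones, resampled observations or bounded-differences inequality.
It gives the dimension-free tail bound $2\exp(-n\alpha^2\epsilon^2/8D^2)$, where $D$ bounds the diameter and $\alpha$ is the strong convexity constant, and it bounds the variance term of the kernel estimator without any smoothness assumption.
\end{abstract}

\section{Introduction}
Fr\'echet regression~\citep{PM} describes how a response $Y$ in a metric space $(\M,d)$ depends on a predictor $X\in\mathbb{R}^q$. Its target is
\begin{equation*}
    \mu^*(x)=\argmin_{z\in\M}\E\left[d^2(Y,z)\mid X=x\right].
\end{equation*}
For bounded $\CAT(K)$ spaces, the main statistical results of Kimura and Bondell~\citep{KB} are a concentration inequality for the sample Fr\'echet mean (their Theorem~3.7) and the mean squared error rate $(nh_n^q)^{-1}+h_n^{2\beta}$ for the kernel estimator of $\mu^*$ (their Theorem~3.11).
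This note gives a short, self-contained proof of both.
The printed statements contain a mis-scaled exponent and some informal hypotheses, and Section~\ref{sec:comparison} explains how they correspond to the statements proved here.

Earlier proofs follow two routes.
The first controls the empirical Fr\'echet functional uniformly by covering numbers~\citep{PM,Sch22,KB}.
It needs an entropy condition, and sharp rates also need localization; the appendix of~\citep{KB} reaches only $(nh_n^q)^{-1/2}$ for the variance term.
The second route is dimension-free.
It is taken by Escande~\citep{Esc} and Brunel and Serres~\citep{BS}, and in the two works closest to this one, by Sch\"otz~\citep{Sch26} and by Boukhateb, Brunel and Stromme~\citep{BBS}.
It has three stages:
i) the sample mean is shown to be stable when one observation is changed;
ii) its expected error is bounded, by exchanging an observation with an independent copy as in~\citep{SSSS} or by working in a tangent cone;
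iii) an inequality of bounded-differences type controls the deviation from the expectation.
Sch\"otz also obtains the regression rate when the conditional laws are H\"older in the Wasserstein distance~\citep[Corollaries~3.4 and~4.7]{Sch26}.
The rates below are therefore known, and the contribution is the proof.

Here the three stages are replaced by a single inequality for the minimum \emph{value} of the functional,
\begin{equation*}
    R_k^2\le R_{k-1}^2+L_k^2+\xi_k,\qquad \E[\xi_k\mid\text{past}]\le0,\qquad|\xi_k|\le2L_kR_{k-1}.
\end{equation*}
The squared length of a centered Euclidean random walk with steps of length at most $L_k$ obeys the same inequality.
Summing it gives the variance term of the regression rate, and applying $\cosh$ gives the tail bound.
The devices involved have earlier sources.
The one-step estimate is the follow-the-regularized-leader estimate of online learning, whose use for probabilistic bounds in linear spaces appears in~\citep{KST,RS}.
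The $\cosh$ potential is that of Pinelis~\citep{Pin}, and replacing terms one at a time is Lindeberg's method.
Sturm~\citep{Stu} analyzes a different estimator, the inductive mean, by a recursion of similar spirit.
The observation made here is that these devices apply to the Fr\'echet mean itself, with quadratic growth as the only geometric input.

\section{Notation}
Throughout, $(\M,d)$ has diameter at most $D$, where $0<D<\infty$.
By the triangle inequality, $d^2(y,\cdot)$ is $2D$-Lipschitz.
All laws are Borel and concentrated on separable sets, and $d_W$ is the $1$-Wasserstein distance.

\begin{definition}[$\CAT(K)$ space]
A geodesic space is $\CAT(K)$ if distances between points of any geodesic triangle, of perimeter less than $2\pi/\sqrt K$ when $K>0$, are at most the corresponding distances in the triangle with the same side lengths in the model surface of curvature $K$.
\end{definition}
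A $\CAT(K)$ space is $\CAT(K')$ for all $K'\ge K$~\citep[Theorem~II.1.12]{BH}. No other geometric result is quoted in the proofs.

\begin{definition}[Fr\'echet functional]
For a finite measure $\nu$, let $F_\nu(z)=\int d^2(y,z)\,d\nu(y)$. A minimizer of $F_\nu$ is a Fr\'echet mean of $\nu$.
\end{definition}

\begin{definition}[$\lambda$-growth]
For $\lambda>0$, a function $G\colon\M\to\mathbb{R}$ has $\lambda$-growth if there is $b\in\M$, necessarily its unique minimizer, with
\begin{equation*}
    G(z)\ge G(b)+\lambda d^2(z,b)\qquad\text{for all }z\in\M.
\end{equation*}
\end{definition}
This property is called strong geodesic convexity around $b$ in~\citep{KB}.
If $G$ and $G'$ have $\lambda$-growth with minimizers $b$ and $b'$, adding the two inequalities gives
\begin{equation}\label{eq:two}
    2\lambda d^2(b,b')\le(G-G')(b')-(G-G')(b).
\end{equation}
In particular, the minimizers used below are continuous in the data points and weights wherever the total weight is positive, and so they are measurable.

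\section{Theory}
Each statement of this section is proved in full in Appendix~\ref{apd:proofs}.

\subsection{Existence and Uniqueness of the Fr\'echet Mean}\label{sec:existence}
The setting is the one in which the strong convexity constant $\alpha(K,D)$ of~\citep{KB} is defined.

\begin{assumption}[In force throughout]\label{asm:space}
$\M$ is a complete $\CAT(K)$ space, and $D<\pi/(2\sqrt K)$ if $K>0$.
\end{assumption}

The first lemma is classical~\citep{Stu,Oht}; a proof is included for completeness.

\begin{lemma}\label{lem:growth}
There is $\alpha=\alpha(K,D)\in(0,1]$ such that $F_\nu$ has $\alpha$-growth for every probability measure $\nu$.
One can take $\alpha=\frac12$ if $K\le0$, and $\alpha=\frac12\sqrt KD\cot(\sqrt KD)$ if $K>0$.
\end{lemma}

From now on $\alpha$ is \emph{any} constant with this property.
By scaling, $F_\nu$ has $t\alpha$-growth whenever $\nu$ has mass at least $t>0$.

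\subsection{Convergence Rates and Concentration}\label{sec:rates}
Both theorems rest on the next lemma, which holds in any metric space.

\begin{lemma}[One-step recursion]\label{lem:main}
Let $G_0\ge0$ be a fixed function on $\M$, and let $g_1,\dots,g_n$ be independent random functions. Suppose that all of them vanish at a fixed point $o$, and that
\begin{itemize}
    \item[i)] $g_k$ is $L_k$-Lipschitz for a bounded random variable $L_k$, and $\E g_k(z)\ge0$ for every $z$;
    \item[ii)] each $G_k=G_0+g_1+\dots+g_k$, $0\le k\le n$, has $\lambda$-growth, for a fixed $\lambda>0$.
\end{itemize}
Put $R_k=(-4\lambda\min G_k)^{1/2}$. Then $\E R_n^2\le\sum_k\E L_k^2$.
If the $L_k$ are constants, then also
\begin{equation*}
    \Prob[R_n>r]\le2\exp\left(-\frac{r^2}{2\sum_kL_k^2}\right)\qquad\text{for all }r>0.
\end{equation*}
\end{lemma}

\begin{theorem}[Concentration]\label{thm:concentration}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with Fr\'echet mean $\mu$, and let $\hat\mu_n$ be their sample Fr\'echet mean. For every $\epsilon>0$,
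\begin{equation}\label{eq:tail}
    \Prob\left[d(\hat\mu_n,\mu)>\epsilon\right]\le2\exp\left(-\frac{n\alpha^2\epsilon^2}{8D^2}\right).
\end{equation}
Consequently, $\E\,d^p(\hat\mu_n,\mu)\le2\Gamma(1+p/2)\,(8D^2/\alpha^2)^{p/2}\,n^{-p/2}$ for every $p\ge1$.
\end{theorem}
\begin{proof}[Sketch of Proof]
i) Start from the population law, and at step $k$ move a fraction $1/n$ of it to $Y_k$.
ii) Every intermediate measure is a probability measure, so Lemma~\ref{lem:main} applies with $\lambda=\alpha$.
\end{proof}

Next, let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$, and let $\nu_x$ be the law of $Y$ given $X=x$.
For a measurable kernel $W\colon[0,\infty)\to[0,1]$, a bandwidth $h_n$ and a point $x$, write $W_i=W(\|X_i-x\|/h_n)$ and
\begin{equation*}
    \hat\mu_n^*(x)=\argmin_{z\in\M}\sum_{i=1}^nW_i\,d^2(Y_i,z),\qquad
    \tilde\mu_n^*(x)=\argmin_{z\in\M}\E\left[W_1d^2(Y_1,z)\right].
\end{equation*}
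These are the kernel estimator and its population version.
If all the $W_i$ vanish, $\hat\mu^*_n(x)$ is an arbitrary fixed point.

\begin{proposition}[Variance term]\label{prp:variance}
For any joint law of $(X,Y)$ with $\E W_1>0$,
\begin{equation*}
    \E\,d^2\left(\hat\mu_n^*(x),\tilde\mu_n^*(x)\right)\le\frac{20D^2}{\alpha^3\,n\,\E W_1}.
\end{equation*}
\end{proposition}
\begin{proof}[Sketch of Proof]
i) Start from a point mass at $\tilde\mu_n^*(x)$, and insert the weighted observations one at a time.
ii) The point mass supplies the growth required by Lemma~\ref{lem:main}, and it is light enough to be outweighed by the sample at the end.
\end{proof}

The following assumption spells out the standard kernel and design conditions invoked in~\citep{KB}.

\begin{assumption}[Kernel and design]\label{asm:kernel}
The set $\mathcal X_0\subset\mathbb{R}^q$ is compact, $h_n\to0$ and $nh_n^q\to\infty$. For some $c,C>0$:
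\begin{itemize}
    \item $W\ge c$ on $[0,c]$, and $\Prob[\|X-x\|\le r]\ge cr^q$ for $x\in\mathcal X_0$ and $0<r\le c$;
    \item either $W$ has compact support, or $W(t)\le Ce^{-ct}$ and $X$ has a bounded density.
\end{itemize}
\end{assumption}

\begin{theorem}[Convergence rates]\label{thm:rates}
Let Assumption~\ref{asm:kernel} hold, and let $\mu^*$ be $\beta$-H\"older on $\mathbb{R}^q$, $\beta>0$.
Suppose that the conditional laws vary smoothly in at least one of the following senses, with $C$ independent of $n$ and of $x\in\mathcal X_0$:
\begin{itemize}
    \item[(a)] $d(\tilde\mu_n^*(x),\mu^*(x'))\le Ch_n^\beta$ for some $x'$ with $\|x'-x\|\le Ch_n$;
    \item[(b)] $d_W(\nu_x,\nu_{x'})\le C\|x-x'\|^\beta$ for all $x'$.
\end{itemize}
Then
\begin{equation}\label{eq:rate}
    \sup_{x\in\mathcal X_0}\E\,d^2\left(\hat\mu_n^*(x),\mu^*(x)\right)=O\left(\frac1{nh_n^q}+h_n^{2\beta}\right).
\end{equation}
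\end{theorem}

\noindent\textbf{Implications:}
Theorem~\ref{thm:concentration}, Proposition~\ref{prp:variance} and case (a) of Theorem~\ref{thm:rates} use curvature only through Lemma~\ref{lem:growth}.
Their proofs therefore work in every bounded metric space where the conclusion of that lemma holds.
By~\citep[Theorem~A.2]{Sch26}, this includes closed convex sets of circumradius less than $\pi/(2\sqrt K)$ in complete $\CAT(K)$ spaces with $K>0$.

\subsection{Auxiliary Statements}\label{sec:auxiliary}
The next lemma is needed only for the bias in case (b).
For $K\le0$ it is Reshetnyak's inequality~\citep[Proposition~2.4]{Stu}; for $K>0$ see~\citep[Proposition~2.1]{Sch26} and~\citep[Proposition~3.3]{BBS}.
The proof given here passes through $1-\cos d$, as in~\citep{BBS}, and starts from a quadrilateral inequality, as Berg and Nikolaev~\citep{BN} do for $K=0$.

\begin{lemma}\label{lem:four}
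There is an absolute constant $C_0$ such that, for all $y,y',z,z'\in\M$,
\begin{equation*}
    Q:=d^2(y,z)-d^2(y,z')-d^2(y',z)+d^2(y',z')\le C_0\,d(y,y')\,d(z,z').
\end{equation*}
\end{lemma}

The remaining statistical result of~\citep{KB}, their Theorem~3.10, follows from growth alone.

\begin{proposition}[Pointwise consistency]\label{prp:consistency}
Fix $x$, and let $\hat\nu_n=\sum_iw_{n,i}\delta_{Y_i}$ with nonnegative weights summing to one.
Suppose that $\int f\,d\hat\nu_n\to\int f\,d\nu_x$ almost surely for each bounded Borel $f$.
Then the Fr\'echet mean of $\hat\nu_n$ converges to $\mu^*(x)$ almost surely.
\end{proposition}

\subsection{Relation to the Original Statements}\label{sec:comparison}

\paragraph{The exponent.}
The bound printed in~\citep[Theorem~3.7]{KB} is $2(\alpha D/\delta)^m\exp(-n\alpha^2\epsilon^4/8D^2)$ for some $\delta>0$, where $m$ is the dimension.
Inequality~\eqref{eq:tail} implies it, with $\delta=\alpha D$, for all $\epsilon\le1$, and hence for all $\epsilon$ when $D\le1$.
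If $\delta$ may depend on $n$, the printed bound is trivial, since a small $\delta$ makes it exceed one for all $\epsilon\le D$.
If $\delta$ may not, it is false for large $D$.
Indeed, take $\M=[0,50]$, $\alpha=\frac12$, $Y$ uniform on $\{0,50\}$ and $\epsilon=20$: the probability is at least $2^{-n}$, while the bound is $O(e^{-2n})$.
The Hoeffding step in the proof in~\citep{KB} corresponds to the scale-invariant exponent $n\alpha^2\epsilon^4/8D^4$.
Inequality~\eqref{eq:tail} implies that version for all $\epsilon$ and $D$, because only $\epsilon\le D$ matters.

\paragraph{The diameter.}
The proofs of both theorems in~\citep{KB} use the constant $\alpha(K,D)$, which is introduced there under Assumption~\ref{asm:space}.
Uniqueness of the mean is not a substitute.
On the unit circle, which is $\CAT(1)$, there are laws with a unique mean for which $\sqrt n\,d(\hat\mu_n,\mu)\to\infty$ in probability~\citep{HH}.
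Let $Y$ have such a law, independently of $X$ uniform on $[-1,1]$, and take $W=\mathbf 1_{[0,1]}$, $\beta=1$ and $h_n=n^{-1/3}$.
Then $\hat\mu^*_n(0)$ is the sample mean of a $\mathrm{Binomial}(n,h_n)$ number of observations, and~\eqref{eq:rate} fails.

\paragraph{The smoothness hypothesis.}
Theorem~3.11 of~\citep{KB} asks, in words, that nearby conditional laws be close enough to make the bias small.
Condition (a) is the form in which its proof uses this hypothesis, and (b) is a version that can be checked directly on the laws.
For $\beta\le1$, boundedness of $\M$ shows that (b) follows from a uniform local Lipschitz or $\beta$-H\"older bound in total variation or in any Wasserstein distance.
For $\beta>1$, the map $\mu^*$ is constant, so $\tilde\mu_n^*=\mu^*$ and (a) is automatic.
Proposition~\ref{prp:variance} also serves any other reading of the hypothesis.
Together with the triangle inequality, it shows under Assumption~\ref{asm:kernel} that~\eqref{eq:rate} is \emph{equivalent} to the same bound for the deterministic quantity $\sup_{x\in\mathcal X_0}d^2(\tilde\mu_n^*(x),\mu^*(x))$.

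\section{Conclusion}
As observations are inserted, the decrease of the normalized minimum of a Fr\'echet functional is controlled like the squared length of a random walk.
This one fact gives both the concentration of the sample mean and the variance term of kernel Fr\'echet regression.

\medskip
\noindent\textbf{Limitations:}
The constants are not optimal, and they involve the diameter, as in~\citep{KB}.
The finer arguments of~\citep{BS,Sch26,BBS} give bounds in terms of the variance and cover unbounded Hadamard spaces.
Those refinements are not reproved here, and the results of~\citep{KB} on angles and local expansions are not considered.

\appendix
\section{Proofs}\label{apd:proofs}

\subsection{Proofs for Section~\ref{sec:existence}}

\begin{proof}[Proof for Lemma~\ref{lem:growth}]
Take $\alpha$ as given in the statement. Let $m$ be the midpoint of $z_0$ and $z_1$, and let $\ell=d(z_0,z_1)/2$.
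For $y\in\M$, put $u=\frac12d^2(y,z_0)+\frac12d^2(y,z_1)$ and $v=d^2(y,m)$. The first step is to show
\begin{equation}\label{eq:mid}
    u-v\ge2\alpha\ell^2.
\end{equation}
For $K\le0$, this is comparison with the Euclidean formula for a median.
For $K>0$, rescale so that $K=1$.
The midpoint of unit vectors $\bar z_0,\bar z_1$ on the sphere is $(\bar z_0+\bar z_1)/(2\cos\ell)$, so comparison gives
\begin{equation}\label{eq:cos}
    \cos d(y,z_0)+\cos d(y,z_1)\le2\cos\ell\,\cos d(y,m).
\end{equation}
Since $s\mapsto\cos\sqrt s$ is convex on $[0,\pi^2]$, it follows that $\cos\sqrt u\le\cos\ell\cos\sqrt v$.
With $\psi(s)=-\log\cos\sqrt s$, this reads $\psi(u)-\psi(v)\ge\psi(\ell^2)$.
On $[0,D^2]$, the derivative $\psi'(s)=\tan\sqrt s/(2\sqrt s)$ lies between $1/2$ and $1/(4\alpha)$, and~\eqref{eq:mid} follows.

Integrating~\eqref{eq:mid} in $y$ and using $F_\nu(m)\ge\inf F_\nu$ gives
\begin{equation*}
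    \alpha\,d^2(z_0,z_1)\le F_\nu(z_0)+F_\nu(z_1)-2\inf F_\nu.
\end{equation*}
Hence a minimizing sequence is Cauchy, and its limit $b$ minimizes the continuous function $F_\nu$.
Taking $z_1=b$ gives $\alpha$-growth.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

\begin{proof}[Proof for Lemma~\ref{lem:main}]
Let $b_k$ minimize $G_k$. Since $G_k(o)=0$, the number $R_k$ is well defined, $R_0=0$, and growth at $z=o$ gives
\begin{equation}\label{eq:dist}
    2\lambda\,d(b_k,o)\le R_k.
\end{equation}
For any $z$, with $s=d(z,b_{k-1})$,
\begin{equation*}
    G_k(z)\ge\min G_{k-1}+\lambda s^2+g_k(b_{k-1})-L_ks\ge\min G_{k-1}+g_k(b_{k-1})-\frac{L_k^2}{4\lambda}.
\end{equation*}
Taking $z=b_k$ and multiplying by $-4\lambda$ yields
\begin{equation}\label{eq:rec}
    R_k^2\le R_{k-1}^2+L_k^2+\xi_k,\qquad\xi_k=-4\lambda\,g_k(b_{k-1}).
\end{equation}
Write $\E_{k-1}$ for expectation given $g_1,\dots,g_{k-1}$.
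These functions determine $b_{k-1}$ and are independent of $g_k$, so $\E_{k-1}\xi_k\le0$.
Summing~\eqref{eq:rec} and taking expectations proves the first claim.

Now let the $L_k$ be constants.
By~\eqref{eq:dist} and $g_k(o)=0$, one has $|\xi_k|\le2L_kR_{k-1}$.
So the right side of~\eqref{eq:rec} lies between $(R_{k-1}-L_k)^2$ and $(R_{k-1}+L_k)^2$, and its conditional mean is at most the midpoint of this interval.
For $t>0$, the function $u\mapsto\cosh(t\sqrt u)$ is increasing and convex on $[0,\infty)$, because its power series has positive coefficients.
Bounding it by its chord over the interval gives
\begin{equation*}
    \E_{k-1}\cosh(tR_k)\le\frac{\cosh(tR_{k-1}-tL_k)+\cosh(tR_{k-1}+tL_k)}2=\cosh(tR_{k-1})\cosh(tL_k).
\end{equation*}
Thus $\E\cosh(tR_n)\le\prod_k\cosh(tL_k)\le e^{t^2V/2}$, where $V=\sum_kL_k^2$.
By Markov's inequality, $\Prob[R_n>r]\le2e^{t^2V/2-tr}$. Take $t=r/V$.
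\end{proof}

In the next two proofs, $f_y(z)=d^2(y,z)-d^2(y,o)$. This function is $2D$-Lipschitz and vanishes at $o$.

\begin{proof}[Proof for Theorem~\ref{thm:concentration}]
Let $\nu$ be the law of $Y_1$, and take
\begin{equation*}
    o=\mu,\qquad G_0=\E f_{Y_1}\ge0,\qquad g_k=\frac{f_{Y_k}-G_0}n,\qquad L_k=\frac{4D}n.
\end{equation*}
Then $\E g_k=0$. Up to an additive constant, $G_k$ is the Fr\'echet functional of the probability measure $\frac1n\sum_{i\le k}\delta_{Y_i}+(1-\frac kn)\nu$.
So Lemma~\ref{lem:main} applies with $\lambda=\alpha$, $b_n=\hat\mu_n$ and $\sum_kL_k^2=16D^2/n$.
By~\eqref{eq:dist}, the choice $r=2\alpha\epsilon$ gives~\eqref{eq:tail}.
Integrating~\eqref{eq:tail} against $p\epsilon^{p-1}d\epsilon$ gives the moment bound.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:variance}]
Let $S=\sum_iW_i$ and $N=\E S=n\E W_1$, and take
\begin{equation*}
    o=\tilde\mu_n^*(x),\qquad G_0=\frac{\alpha N}4\,d^2(o,\cdot),\qquad g_k=W_kf_{Y_k},\qquad L_k=2DW_k.
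\end{equation*}
Then $\E g_k\ge0$ by the definition of $o$.
Up to an additive constant, $G_k$ is the Fr\'echet functional of a measure of mass at least $\alpha N/4$.
So Lemma~\ref{lem:main} applies with $\lambda=\alpha^2N/4$, and $W_k^2\le W_k$ gives $\E R_n^2\le4D^2N$.

Put $\rho=d(\hat\mu_n^*(x),o)$, and suppose that $S\ge N/2$.
The function $\sum_kg_k$ has $\alpha S$-growth, is minimized at $\hat\mu_n^*(x)$ and vanishes at $o$. Hence
\begin{equation*}
    \min G_n\le G_n(\hat\mu_n^*(x))\le\frac{\alpha N}4\rho^2-\alpha S\rho^2\le-\frac{\alpha N}4\rho^2,
\end{equation*}
so that $\rho^2\le4R_n^2/(\alpha^3N^2)$.
Since $\mathrm{Var}\,S\le N$, Chebyshev's inequality gives $\Prob[S<N/2]\le4/N$. Therefore
\begin{equation*}
    \E\rho^2\le\frac{16D^2}{\alpha^3N}+\frac{4D^2}N\le\frac{20D^2}{\alpha^3N}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:rates}]
All bounds are uniform in $x\in\mathcal X_0$.
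For $h_n\le1$, Assumption~\ref{asm:kernel} gives $\E W_1\ge c^{q+2}h_n^q$.
Put $B=d(\tilde\mu_n^*(x),\mu^*(x))$. By Proposition~\ref{prp:variance},
\begin{equation*}
    \E\,d^2(\hat\mu_n^*(x),\mu^*(x))\le\frac{40D^2}{\alpha^3c^{q+2}\,nh_n^q}+2B^2.
\end{equation*}
It remains to check that $B=O(h_n^\beta)$.
In case (a), this follows from the triangle inequality and the H\"older continuity of $\mu^*$.

In case (b), apply~\eqref{eq:two} to $G=F_{\nu_x}$ and $G'=\E[W_1F_{\nu_{X_1}}]/\E W_1$.
Both are Fr\'echet functionals of probability measures, with minimizers $\mu^*(x)$ and $\tilde\mu_n^*(x)$.
Integrating Lemma~\ref{lem:four} over couplings shows that $F_{\nu_x}-F_{\nu_{x'}}$ is $C_0d_W(\nu_x,\nu_{x'})$-Lipschitz. Hence
\begin{equation*}
    2\alpha B^2\le C_0C\,B\,\frac{\E\left[W_1\|X_1-x\|^\beta\right]}{\E W_1}.
\end{equation*}
The ratio is $O(h_n^\beta)$.
For a compactly supported kernel, this is because $\|X_1-x\|=O(h_n)$ whenever $W_1>0$.
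Otherwise, its numerator is at most a constant times $h_n^{q+\beta}\int_{\mathbb{R}^q}e^{-c\|u\|}\|u\|^\beta du$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:auxiliary}}

\begin{proof}[Proof for Lemma~\ref{lem:four}]
If $K\le0$, then $\M$ is also $\CAT(D^{-2})$. After rescaling, one may thus assume in all cases that $K=1$ and $D<\pi/2$.
Put $s=d(y,y')$ and $t=d(z,z')$. If $st=0$ then $Q=0$, so let $st>0$.
Write $A=d(y,z)$ and $A'=d(y',z')$, and let $m$ be the midpoint of $y$ and $z$.
Three applications of~\eqref{eq:cos} give
\begin{align*}
    \cos s+\cos d(y',z)+\cos d(y,z')+\cos t
    &\le2\cos\tfrac A2\,\bigl(\cos d(y',m)+\cos d(z',m)\bigr)\\
    &\le4\cos\tfrac A2\cos\tfrac{A'}2\le2+\cos A+\cos A'.
\end{align*}
In terms of $\chi=1-\cos d$, this implies
\begin{equation*}
    \chi(y,z)-\chi(y,z')-\chi(y',z)+\chi(y',z')\le\tfrac12(s^2+t^2).
\end{equation*}
Now $d^2=H(\chi)$, where $H(u)=\arccos^2(1-u)$ is smooth and increasing on $[0,1]$.
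The four values of $\chi$ lie within $s+t$ of $\chi(y,z)$.
Taylor's formula at that value therefore gives $Q\le C_1(s^2+t^2)$ with an absolute constant $C_1$.

Finally, cut the geodesics $[yy']$ and $[zz']$ into $j$ and $k$ equal pieces.
By telescoping, $Q$ is the sum of the corresponding expressions over the $jk$ pairs of pieces, so $Q\le C_1(ks^2/j+jt^2/k)$.
Letting $j/k\to s/t$ gives $Q\le2C_1st$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:consistency}]
Partition a closed separable set carrying $\nu_x$ and the law of $Y$ into countably many Borel sets $A_j$ of diameter at most $\eta$.
Moving the mass of each $A_j$ to one of its points shows that
\begin{equation*}
    \sup_z|F_{\hat\nu_n}(z)-F_{\nu_x}(z)|\le4D\eta+D^2\sum_j|\hat\nu_n(A_j)-\nu_x(A_j)|.
\end{equation*}
Almost surely every term of the sum tends to zero, and then so does the sum, by Scheff\'e's lemma.
Letting $\eta\to0$ along a sequence shows that $F_{\hat\nu_n}\to F_{\nu_x}$ uniformly, almost surely.
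Inequality~\eqref{eq:two} completes the proof.
\end{proof}

\end{document}
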